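# Every Rational Polytope Is a Face of the Polytope of Strategyproof and *Ex Post* Efficient Assignment Rules

Claude

*Autonomous unpublished manuscript*

For $n$ agents with strict preferences over $n$ houses, the strategyproof and *ex post* efficient random assignment rules form a polytope. Brandt, Greger, and Romen (2023) found an extreme point of this polytope that is not deterministic; its probabilities are multiples of $1/3$. We ask how complicated the extreme points can become. We prove that every rational polytope is affinely isomorphic to a face once $n$ is large, and that the largest denominator of an extreme point is $2^{2^{(1+o(1))n^2\log n}}$. If equal treatment of equals or symmetry is added, every rational polytope in the unit cube still arises, for large $n$, as a set of ratios of probabilities on a face, and the largest denominator is $2^{2^{\Theta(n^2\log n)}}$. Finally, without these fairness axioms, some rules differ by $1/2-o(1)$ in some probability from every lottery over deterministic strategyproof rules.

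## 1 Introduction

In the house allocation problem, $n$ agents rank $n$ houses and each agent is to receive one house. The best-known randomized rule is *random serial dictatorship* (RSD), which lets the agents choose in a uniformly random order. RSD is strategyproof and *ex post* efficient, and it treats equals equally. These axioms characterize RSD for $n=3$ (Bogomolnaia and Moulin, 2001) and for $n=4$ (see Ben Zaquen and Holzman, 2026). Basteck and Ehlers (2025) showed that they admit other rules when $n\ge5$. Ben Zaquen and Holzman (2026) settled uniqueness for all numbers of agents and houses, and Csáji and Pejó (2026) studied when another such rule can dominate RSD.

The rules satisfying the axioms form a polytope, so one may try to describe them through their extreme points. This works perfectly in voting with strict preferences and at least three alternatives, where strategyproof and *ex post* efficient rules are lotteries over dictatorships (Gibbard, 1977). For assignment, Pycia and Ünver (2015) showed that the strategyproof rules do not have the *deterministic extreme point* (DEP) property. Brandt et al. (2023) showed that adding *ex post* efficiency does not restore it. They remark that their computer-generated extreme point uses only the probabilities $0$, $1/3$, $2/3$, and $1$.

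This remark raises a question. Many polytopes with fractional extreme points are still well understood because the fractions are simple; the fractional matching polytope, for instance, is half-integral. Is the same true here? That is, *is every strategyproof and ex post efficient rule a lottery over rules with simple probabilities, at least when the rule is symmetric?*

We show that the answer is negative in a strong sense.

- Every rational polytope is a face of the polytope of strategyproof and *ex post* efficient rules for large $n$ (Theorem 1). In particular, every rational number in $[0,1]$ is a probability in some extreme rule.
- The largest denominator of an extreme rule is $2^{2^{(1+o(1))n^2\log n}}$ (Theorem 2). With seven agents, an extreme rule can already use a positive probability below $2^{-40{,}000{,}000}$.
- With equal treatment of equals or symmetry, universality holds for ratios of probabilities (Theorem 3), and the largest denominator is $2^{2^{\Theta(n^2\log n)}}$ (Theorem 4). This concerns the set of rules that was long conjectured to contain only RSD.
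- Without the fairness axioms, the DEP property does not even hold approximately (Theorem 5).

The proofs use no computation. They rest on a connection to *impartial selection*, where no agent can influence her own chance of being selected (Alon et al., 2011; Holzman and Moulin, 2013). Niemeyer and Preusser (2024) showed that nearly all extreme points of the corresponding polytope are random when type spaces are rich. We prove a universality theorem for this polytope, in the spirit of the one by De Loera and Onn (2006) for three-way transportation polytopes.

Our symmetric rules use an idea of Erdil (2014), developed by Basteck and Ehlers (2025) and Ben Zaquen and Holzman (2026): a house that RSD leaves over can be passed to an agent without violating strategyproofness. Their purposes only require some change of RSD. To reach a face that we can analyze, we have to pass on the *entire* leftover probability and keep enough freedom to redistribute it.

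Section 2 introduces the model, and Section 3 exhibits impartial selection as a face. Section 4 proves Theorems 1 and 2, and Section 5 adds symmetry. Section 6 treats lotteries over deterministic rules, and Section 7 concludes.

## 2 Preliminaries

Let $N$ be a set of $n$ agents and $H$ a set of $n$ houses. A *profile* $R$ specifies a strict ranking $\succ_i$ of $H$ for each agent $i$. A *rule* $f$ maps each profile to a bistochastic matrix $f(R)$, whose entry $f(R,i,h)$ is the probability that $i$ receives $h$. A rule is *deterministic* if all entries are $0$ or $1$. Logarithms are to base $2$, and $[M]=\{1,\dots,M\}$.

In a *serial dictatorship*, the agents take their best remaining house in a fixed order. A rule is *ex post efficient* if each $f(R)$ is a convex combination of outcomes of serial dictatorships at $R$. These outcomes are exactly the Pareto efficient assignments. A rule is *strategyproof* if, for each agent and all reports of the others, the lottery she obtains by reporting truthfully stochastically dominates every lottery she can obtain by lying.

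Suppose an agent swaps two adjacent houses in her ranking. A rule is *localized* if this never changes her probabilities for the other houses. It is *nonperverse* if this never lowers her probability for the promoted house. Strategyproofness is equivalent to the conjunction of these two conditions (Gibbard, 1977). The equivalence concerns one agent at a time and holds for any number of houses (see Ben Zaquen and Holzman, 2026, Lemma 2.2). For a localized rule, $f(R,i,h)$ depends on $\succ_i$ only through the set of houses ranked above $h$.

A rule satisfies *equal treatment of equals* if agents with the same ranking receive the same lottery. It is *symmetric* if it commutes with all renamings of agents and of houses. We consider three nested sets $S_n\subseteq E_n\subseteq P_n$:

- $P_n$ consists of the strategyproof and *ex post* efficient rules.
- $E_n$ consists of the rules in $P_n$ that satisfy equal treatment of equals.
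- $S_n$ consists of the symmetric rules in $P_n$.

The *denominator* of a rational vector is the least common denominator of its entries. For a rational polytope $X$, let $\operatorname{den}(X)$ be the largest denominator of an extreme point.

**Proposition 1.** *Each $X\in\{P_n,E_n,S_n\}$ is a rational polytope, and $\log\log\operatorname{den}(X)\le(1+o(1))\,n^2\log n$.*

*Proof.* Describe a rule by the weight of each serial dictatorship at each profile. In these $d=n!^{n+1}$ variables, the axioms define a polytope by constraints with coefficients in $\{-1,0,1\}$ and integer right-hand sides. By Cramer's rule and Hadamard's inequality, its extreme points have denominator at most $d^{d/2}$. The set $X$ is the image of this polytope under an integer linear map, and every extreme point of $X$ is the image of an extreme point. ∎

## 3 A geometric view on the problem

Suppose that $k$ agents each send a message from $[M]$, where $M\ge2$. Message profiles are the *points* of the grid $[M]^k$. A *line in direction $j$* is obtained by fixing all coordinates except the $j$th. A vector $x$ indexed by lines has entries $x_\ell$, also written $x_j(m_{-j})$. Its *load* at a point $m$ is $\sum_jx_j(m_{-j})$.

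**Definition 1.** The *impartial selection polytope* $I(k,M)$ consists of all $x\ge0$ with load at most $1$ at every point.

One may read $x_j(m_{-j})$ as the probability of selecting agent $j$. A face of $I(k,M)$ is specified by a set of *allowed* lines, outside of which $x$ vanishes, and a set of *full* points, at which the load is $1$.

If $k\le k'$ and $M\le M'$, then $I(k,M)$ is a face of $I(k',M')$. To see this, allow only the lines in the first $k$ directions that meet $[M]^k\times\{1\}^{k'-k}$. A point outside this subgrid lies on at most one allowed line, so it imposes no new constraint.

**Proposition 2.** *For $n\ge3$, there is an affine isomorphism $x\mapsto f_x$ from $I(n-1,(n-1)!)$ onto a face of $P_n$. Each coordinate of $x$ equals a fixed entry of $f_x$.*

*Proof.* Name the agents $0,\dots,n-1$ and the houses $h_0,\dots,h_{n-1}$. Let TTC be the top trading cycles rule in which agent $j$ owns $h_j$. It is deterministic, efficient, and strategyproof (Shapley and Scarf, 1974; Roth, 1982).

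An agent $j\ge1$ is *content* if she ranks $h_j$ first. Her ranking of the other houses is then her message $m_j$. An agent $j\ge1$ is *exposed* if all agents other than $0$ and $j$ are content, and both $0$ and $j$ prefer $h_j$ to $h_0$. In this case TTC returns the assignment $A^0$ in which everybody keeps her house. The assignment $A^j$ in which only $0$ and $j$ exchange houses is then efficient as well. Define

$$f_x(R)=\mathrm{TTC}(R)+\sum_{j\text{ exposed}}x_j(m_{-j})\,(A^j-A^0).$$

If two agents are exposed, then all agents $j\ge1$ are content. Hence the coefficients in the sum always total at most $1$, and $f_x$ is *ex post* efficient. Moreover, $f_x(R,j,h_0)=x_j(m_{-j})$ whenever $j$ is exposed.

Next, we check strategyproofness. Consider an agent $j\ge1$. Her lottery is that of TTC for all her reports, unless the agents other than $0$ and $j$ are content and $h_j\succ_0h_0$. In that case, she receives $h_0$ with probability $x_j(m_{-j})$, and otherwise the better of $h_0$ and $h_j$ according to her report. Lying does not help her.

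For agent $0$, let $J$ be the set of agents who are exposed when she ranks $h_0$ last. If $J$ is empty, she faces TTC. Otherwise, she chooses from $\{h_0,h_j\}$ with probability $x_j(m_{-j})$ for each $j\in J$, and receives $h_0$ with the remaining probability. Thus $f_x\in P_n$.

Finally, let $F$ be the face of $P_n$ on which $f(R)$ vanishes outside the supports of $\mathrm{TTC}(R)$ and of the matrices $A^j$ with $j$ exposed. It contains every $f_x$. Conversely, let $f\in F$. Bistochasticity gives

$$f(R)=\mathrm{TTC}(R)+\sum_{j\text{ exposed}}\xi_j(R)\,(A^j-A^0),\qquad \xi_j(R)=f(R,j,h_0)=f(R,0,h_j).$$

As long as $j$ is exposed, she can only receive $h_j$ or $h_0$, and she prefers $h_j$. By strategyproofness, $\xi_j(R)$ is the same for all her reports that keep her exposed. Choose such a report with a third house on top. Then nobody else is exposed, so agent $0$ can only receive $h_j$ or $h_0$. The same argument shows that $\xi_j(R)$ is the same for all reports of agent $0$ with $h_j\succ_0h_0$.

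Hence $\xi_j(R)=x_j(m_{-j})$ for some $x\ge0$. The load constraints follow from agent $0$'s row at the profiles where all other agents are content and she ranks $h_0$ last. Therefore $f=f_x$. ∎

## 4 Constructing faces and extreme points

By Proposition 2, it suffices to construct faces of $I(k,M)$. We first encode linear systems in a three-dimensional grid. We then use the other dimensions to connect many small systems.

### 4.1 Encoding linear systems

An *additive system* has finitely many variables with values in $[0,1]$ and equations of the forms $v=1$ and $u+v=w$. The variables $u,v,w$ need not be distinct.

**Lemma 1.** *Consider an additive system with $p$ variables and $s$ equations of the second form. Its solution set is affinely isomorphic to a face of $I(3,p+3s+1)$, with each variable equal to a fixed coordinate.*

*Proof.* The messages are the variables, three symbols $e,e',e''$ for each equation $e$ of the second form, and a blank symbol $\circ$. We write lines with a dot in the free coordinate.

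Allow the line $(v,v,\cdot)$ for each variable $v$. Its value will be the value of $v$. For each equation $e\colon u+v=w$, allow the lines in the following three sequences:

$$\begin{aligned}
&(u,u,\cdot),\ (u,\cdot,e),\ (\cdot,e,e);\\
&(v,v,\cdot),\ (v,\cdot,e'),\ (\cdot,e',e'),\ (e,e',\cdot),\ (e,\cdot,e);\\
&(w,w,\cdot),\ (w,\cdot,e''),\ (\cdot,e,e''),\ (e,e,\cdot).
\end{aligned}$$

Two lines in different directions meet if and only if they agree in the coordinate that is fixed in both. Comparing symbols shows that consecutive lines in a sequence meet, that the three final lines meet in $(e,e,e)$, and that there are no other intersections. Only the points $(e,e,e)$ lie on three allowed lines.

Declare all intersection points full. Values then alternate between a number and its complement along each sequence, so the final lines have the values $u$, $v$, and $1-w$. The point $(e,e,e)$ therefore expresses $u+v=w$.

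For each equation $v=1$, also declare $(v,v,\circ)$ full. The only allowed line through this point is $(v,v,\cdot)$. Every remaining point lies on at most one allowed line, so it only requires that line's value to be at most $1$. ∎

**Theorem 1.** *Every rational polytope $Q$ is affinely isomorphic to a face of $P_n$ for all sufficiently large $n$. If $Q\subseteq[0,1]^d$, the isomorphism from the face to $Q$ can be chosen to read off $d$ entries of the rule.*

*Proof.* After scaling and translating, $Q\subseteq[0,1]^d$. Describe $Q$ within the cube by inequalities $\varphi(\xi)\le\psi(\xi)$, where $\varphi$ and $\psi$ are affine with nonnegative integer coefficients. Choose $r$ such that all these functions are at most $2^r$ on the cube.

We build an additive system, starting from the variables $\xi_1,\dots,\xi_d$, a variable equal to $1$, and a variable forced to be $0$ by $v+v=v$. Equations $u+u=v$ produce $2^{-r}\xi_i$ and $2^{-r}$. Repeated addition produces $2^{-r}\varphi(\xi)$ and $2^{-r}\psi(\xi)$. For each inequality, add a slack variable $\sigma$ with $2^{-r}\varphi(\xi)+\sigma=2^{-r}\psi(\xi)$.

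All variables are affine functions of $\xi$, and they all lie in $[0,1]$ exactly when $\xi\in Q$. Now apply Lemma 1 and Proposition 2. ∎

### 4.2 Connecting many systems

**Lemma 2.** *Let $k\ge4$, $M\ge19$, and $q=\lfloor(M-13)/2\rfloor^{k-3}$. Then $I(k,M)$ has an extreme point with a coordinate equal to $2^{1-q}$.*

*Proof.* Let $r=\lfloor(M-13)/2\rfloor$. List $[r]^{k-3}$ as $\alpha_1,\dots,\alpha_q$ so that consecutive elements differ by $\pm1$ in one coordinate. Let $\chi(\alpha)$ be the coordinate sum of $\alpha$ modulo $r$. Then $\chi$ is injective on each line of $[r]^{k-3}$.

For $i<q$, define the label $\lambda_i=(\chi(\alpha_i),\chi(\alpha_{i+1}))$. There are at most $2r$ different labels, and $\lambda_{i-1}\neq\lambda_i$. We use the labels as names of variables.

In each layer $[M]^3\times\{\alpha_i\}$, apply the construction of Lemma 1 to a separate system:

- For $i=1$, take the single variable $\lambda_1$ and no equation.
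- For $1<i<q$, take $o=1$, $\ \lambda_{i-1}+u=o$, $\ u+u=v$, and $\lambda_i+v=o$.
- For $i=q$, take $o=1$ and $\lambda_{q-1}+\lambda_{q-1}=o$.

Besides the labels, this needs $13$ messages, which all layers share. For each $i<q$, also allow the line $\ell_i$ through the two points

$$(\lambda_i,\lambda_i,\circ,\alpha_i)\quad\text{and}\quad(\lambda_i,\lambda_i,\circ,\alpha_{i+1}).$$

Call these points the *ends* of $\ell_i$, and declare them full.

Suppose that $\ell_i$ meets an allowed line inside layer $s$. Then $\lambda_i$ is a variable of that layer, so $\lambda_i=\lambda_s$ or $\lambda_i=\lambda_{s-1}$. Accordingly, $\chi(\alpha_s)=\chi(\alpha_i)$ or $\chi(\alpha_s)=\chi(\alpha_{i+1})$. Since $\alpha_s,\alpha_i,\alpha_{i+1}$ lie on one line, $s\in\{i,i+1\}$. Thus $\ell_i$ meets the lines inside layers only at its ends. Ends of different lines $\ell_i$ are distinct because $\lambda_{i-1}\ne\lambda_i$. So each end lies on exactly two allowed lines.

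It follows that $x_{\ell_i}$ is the complement of the variable $\lambda_i$ in both layers $i$ and $i+1$. The systems now force $x_{\ell_{q-1}}=1/2$ and $x_{\ell_i}=2x_{\ell_{i-1}}$. Hence $x_{\ell_i}=2^{i-q}$, and all other values are determined and lie in $[0,1]$. The lines $\ell_i$ may meet each other, but their values sum to less than $1$. The face therefore consists of exactly one point. ∎

**Theorem 2.** *For $n\ge5$, some extreme point of $P_n$ has an entry $2^{1-q}$, where $q=\lfloor((n-1)!-13)/2\rfloor^{n-4}$. Consequently,*

$$\log\log\operatorname{den}(P_n)=(1+o(1))\,n^2\log n.$$

*Proof.* The first claim follows from Lemma 2 and Proposition 2. Since $\log q=(1+o(1))n^2\log n$, the second follows from Proposition 1. ∎

For $n=7$, we obtain $q=353^3=43{,}986{,}977$.

## 5 Adding symmetry

The rules $f_x$ treat agents differently, and averaging over renamings need not preserve faces. We therefore need a second embedding of impartial selection. It encodes $x$ in the probabilities with which one agent receives her worst house.

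### 5.1 A market with one spare house

Fix $k\ge2$ and let $\nu=4k+3$. In this subsection there are $\nu$ agents and a set $L=B\cup C$ of $\nu+1$ houses, where $C=\{a,b,c,h\}$ and $|B|=\nu-3$. Call a matrix *efficient* if it is a convex combination of outcomes of serial dictatorships. Each such outcome leaves one house vacant.

We single out four rankings, called *types*. Each begins with $B$, in one common order, and continues as in the table. A profile is *standard* if it contains each type the indicated number of times.

| Type | Ranking of $C$ | Number of agents |
|---|---|---|
| $a$ | $a\succ h\succ b\succ c$ | $2$ |
| $b$ | $b\succ h\succ a\succ c$ | $k$ |
| $c$ | $c\succ b\succ a\succ h$ | $1$ |
| $h$ | $h\succ b\succ a\succ c$ | $3k$ |

For $u\in\{a,b\}$, an agent is *$u$-active* if replacing her ranking by type $u$ gives a standard profile. This depends only on the other agents' rankings, and no agent is both $a$-active and $b$-active.

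Let $\succ$ be any ranking of $L$, and let $u_1\succ u_2\succ u_3\succ u_4$ be its restriction to $C$. With $\mathbf e_v$ denoting the unit vector of house $v$, put

$$\delta_u(\succ)=\begin{cases}\mathbf e_{u_2}-\mathbf e_{u_3}&\text{if }\{u_1,u_2\}=\{u,h\},\\0&\text{otherwise.}\end{cases}$$

Let $\beta=1/\binom{\nu}{3}$ be the probability that three given agents come last in a random order. Given a real number $y_i$ for each $b$-active agent $i$, obtain the matrix $g(R,y)$ from $\mathrm{RSD}(R)$ as follows:

- Add $k\beta\,\delta_a(\succ_i)$ to the row of each $a$-active agent $i$.
- Subtract $y_i\,\delta_b(\succ_i)$ from the row of each $b$-active agent $i$.

At a standard profile, the first change uses up the whole probability that $h$ is vacant. The second change releases a controlled amount again.

**Lemma 3.** *There is $\varepsilon>0$ such that the following statements hold whenever all $|y_i|\le\varepsilon$.*

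1. *If $R$ is standard, then $h$ is vacant with probability $\sum_iy_i$ under $g(R,y)$; that is, its column sums to $1-\sum_iy_i$.*
2. *The matrix $g(R,y)$ is efficient if $R$ is not standard, or if $R$ is standard and $\sum_iy_i\ge0$.*
3. *For fixed rankings of the other agents and fixed $y_i$, agent $i$'s row is localized and nonperverse in her ranking.*

*Proof.* We begin with an identity. Let $i$ be active. Every other agent has one of the four types, and each type occurs among them. Choose one *representative* of each type among the other agents.

For distinct $u,v\in C$, consider the orders that end with the representatives of $u$ and $v$, in either order, followed by $i$. These orders have total probability $\beta/3$. Let $[uv]_i$ be their average outcome. In this matrix, the two representatives receive $u$ and $v$, agent $i$ receives the better of the other two houses in $C$, and everybody else receives the uniform lottery on $B$. If $i$ ranks $C$ as $u_1,u_2,u_3,u_4$, then

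$$\Delta_i=[u_1u_3]_i+[u_2u_4]_i-[u_1u_2]_i-[u_3u_4]_i\tag{1}$$

has $\mathbf e_{u_2}-\mathbf e_{u_3}$ in row $i$ and zeros in all other rows.

*Statement 1.* At a standard profile, the first $\nu-3$ agents of any order take $B$. House $h$ is taken if the last three agents include one of type $h$, two of type $a$, or two of type $b$. Otherwise their types are $a,b,c$, and $h$ stays vacant. This has probability $2k\beta$. The two agents of type $a$ add $2k\beta$ to column $h$, and the agents of type $b$ subtract $\sum_iy_i$.

*Statement 2.* First consider the change for a single $a$-active agent $i$ with $\{u_1,u_2\}=\{a,h\}$. Distribute the $3k$ other agents of type $h$ among the $k$ agents of type $b$, three to each. This gives $3k$ pairs. For each pair, use its members as the representatives of $h$ and $b$, and add $(\beta/3)\Delta_i$. The total change is $k\beta\,\delta_a(\succ_i)$ in row $i$.

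This subtracts weight $\beta/3$ from each of the $3k$ matrices $[ah]_i$, which is the probability of their orders. It also subtracts weight $\beta$ from each of the $k$ matrices $[bc]_i$. This weight is available too: if $i$ and the representatives of $b$ and $c$ come last *in any order*, they receive $u_1$, $b$, and $c$. Hence the change preserves efficiency. We now distinguish three cases.

Suppose that $R$ is not standard and some agent $i$ is $a$-active. Then exactly one agent has type $a$, so nobody is $b$-active. If $i$ has type $b$, $c$, or $h$, then all active agents have this type. Since $\delta_a$ vanishes on it, $g(R,y)=\mathrm{RSD}(R)$. If $i$ has none of the four types, she is the only active agent, and the preceding argument applies.

Suppose that $R$ is not standard and nobody is $a$-active. Every order has positive weight under RSD. By (1), $g(R,y)$ is efficient for small $\varepsilon$.

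Finally, suppose that $R$ is standard. The changes for the two agents of type $a$ take weight from disjoint sets of orders. Thus $g(R,0)$ is efficient. Moreover, an order has lost weight only if its last three agents have types $a,b,c$ or $a,a,h$.

For all agents $i$ of type $b$, use the same representatives of $a$, $c$, and $h$. Then $[ac]_i-[hc]_i$ does not depend on $i$. Fixing one such agent $j$, we obtain from (1)

$$g(R,y)-g(R,0)=\Big(\sum_iy_i\Big)\big([ac]_j-[hc]_j\big)+\sum_iy_i\big([bh]_i-[ba]_i\big).$$

The coefficient of $[ac]_j$ is nonnegative. All other matrices on the right come from orders that have lost no weight. Hence $g(R,y)$ is efficient for small $\varepsilon$.

*Statement 3.* An adjacent swap changes $\delta_u$ only if both swapped houses lie in $C$. Checking the three possible positions within $C$ shows that only the entries of the swapped houses change, each by at most $1$. This proves localizedness.

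Under RSD, a swap within $C$ raises an active agent's probability for the promoted house by at least $\beta/3$. Indeed, with at least this probability, exactly the two swapped houses remain at her turn. So $\varepsilon\le\beta/3$ suffices for $b$-active agents.

For an $a$-active agent $i$, the term $k\beta\,\delta_a$ works against the promoted house only if $\{u_1,u_2\}=\{a,h\}$ and she swaps either $a,h$ or $b,c$. It then costs $k\beta$. For a swap of $a,h$, RSD gains $k\beta$ from the orders whose last three agents are $i$, an agent of type $b$, and the agent of type $c$. For a swap of $b,c$, it gains $3k\cdot\beta/3$ from the orders that end with agents of types $a$ and $h$ followed by $i$. In both cases, the net change is nonnegative. ∎

### 5.2 Returning to $n$ agents and $n$ houses

We add $t$ houses that are taken before the small market opens. An agent's ranking of these houses can then serve as a message.

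Let $k,t\ge3$, $n=t+\nu+1$, and $H=T\cup L$ with $|T|=t$. Fix a *reference ranking* $\succ^*$ that lists first $T$, then $h$, and then the rest of $L$. Let $M_1,\dots,M_k$ be disjoint nonempty sets of rankings of $T$. Consider the following family of profiles.

- One agent $z$ has a fixed ranking with $h$ last. All other agents rank $T$ above $L$.
- There are $t$ *outer* agents, who rank $L$ as $\succ^*$ does. The remaining $\nu$ agents form a fixed standard profile on $L$.
- The agents of type $b$ are named $1,\dots,k$. Agent $j$ among them ranks $T$ according to some $m_j\in M_j$.
- Every agent other than $z,1,\dots,k$ is a *bystander*. She ranks $T$ either as $\succ^*$ does or in one fixed different way. These alternative rankings are chosen so that they are not all equal.

Let $R(m)$ be the profile with messages $m$ in which all bystanders rank $T$ as $\succ^*$ does. Let $Z_0$ contain all other profiles of the family. We say that a rule $f$ *avoids* a set of profiles if $f(R,z,h)=0$ for every $R$ in the set, and we write $W_f(m)=f(R(m),z,h)$.

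Let $K$ be the cone of nonnegative functions on $M_1\times\dots\times M_k$ that can be written as $W(m)=\sum_jY_j(m_{-j})$, where the $Y_j$ are real-valued.

**Lemma 4.** *If a localized rule $f$ avoids $Z_0$, then $W_f\in K$. Conversely, for every $W\in K$, some $f\in S_n$ avoids $Z_0$ and satisfies $W_f=\gamma W$ for some $\gamma>0$.*

*Proof.* For the first claim, start from $f(R,z,h)=1-\sum_{i\ne z}f(R,i,h)$. Within our family, localizedness makes $f(R,i,h)$ independent of $i$'s ranking of $T$.

Fix $m$ and sum this equation over all choices of the bystanders, with a factor $-1$ for each bystander who uses her alternative ranking. The left side becomes $W_f(m)$. On the right, the constant and the bystanders' terms cancel. The term of agent $j\in[k]$ becomes a function of $m_{-j}$. Thus $W_f\in K$.

For the converse, write $W(m)=\sum_jY_j(m_{-j})$, and let $\mu$ be the largest absolute value taken by any $Y_j$. After scaling $W$, we may assume $k\mu\le\varepsilon$. Define a function $Y$ on multisets of $k-1$ rankings of $T$. If the multiset consists of one element $m_l\in M_l$ for each $l\ne j$, its value is $Y_j(m_{-j})$. Otherwise, its value is $k\mu$.

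For any $k$ rankings of $T$, the $k$ values of $Y$ obtained by omitting one ranking have a nonnegative sum. If all $k$ multisets are of the first kind, then, as $k\ge3$, the rankings come from distinct sets $M_j$, and the sum is a value of $W$. Otherwise, one term is $k\mu$ and each other term is at least $-\mu$.

The rule $f$ is defined on all profiles as follows.

1. Draw an order of the agents uniformly at random. For the remaining steps, rename the houses so that the first agent's ranking becomes $\succ^*$.
2. Let the first $t$ agents choose in turn. If they do not take exactly $T$, complete the serial dictatorship.
3. Otherwise, call the next $\nu$ agents the *middle* agents. Assign them houses in $L$ according to $g$, applied to their rankings of $L$. Give the vacant house to the last agent.

In step 3, the number $y_i$ of a $b$-active agent $i$ is determined by a test. The test is passed if the first $t$ agents, and all middle agents other than $i$ who are not of type $b$, rank $T$ as $\succ^*$ does. In that case, $y_i$ is the value of $Y$ at the rankings of $T$ of the other $k-1$ middle agents of type $b$. If the test fails, $y_i=0$.

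The rule is symmetric by step 1. When the middle agents form a standard profile, the test is the same for all agents of type $b$, so $\sum_iy_i\ge0$. By Lemma 3(2), the rule is therefore well defined and *ex post* efficient.

It is also strategyproof for each drawn order. The first $t$ agents choose as in a serial dictatorship, and the last agent has no influence. A middle agent $i$ affects neither whether step 3 is reached nor the value of $y_i$, so Lemma 3(3) applies.

It remains to evaluate $f$ on our family. Agent $z$ can receive her worst house $h$ only if she is last. In that case the first $t$ agents take $T$. If an outer agent is among the middle agents, then $h$ is her favorite remaining house and is not left vacant.

Hence only those orders matter in which the outer agents come first and $z$ comes last. They have probability $t!\,\nu!/n!$. In these orders, the renaming fixes each house of $L$, and Lemma 3(1) shows that $z$ receives $h$ with probability $\sum_iy_i$. At $R(m)$, this sum is $W(m)$. At a profile in $Z_0$, the bystanders do not all rank $T$ alike, so the test fails and the sum is $0$. ∎

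### 5.3 Faces with symmetry

The cone $K$ has the cone over an impartial selection polytope as a face. This yields the following counterpart of Proposition 2.

**Proposition 3.** *Let $k\ge4$ be even, $t!\ge k(M+1)$, and $n=t+4k+4$. Let $X$ be a nonempty face of $I(k-1,M)$. Then there are a set of profiles $Z$, a profile $R^0$, and a profile $R^\ell$ for each line $\ell$ of $[M]^{k-1}$ with the following properties.*

1. *For every localized rule $f$ that avoids $Z$, there is $x\in X$ such that*
$$f(R^\ell,z,h)=x_\ell\, f(R^0,z,h)\quad\text{for all }\ell.\tag{2}$$
2. *For every $x\in X$, some $f\in S_n$ avoids $Z$ and satisfies (2) with $f(R^0,z,h)>0$.*

*Proof.* Choose the message sets so that $M_j$ can be identified with $[M]\cup\{*\}$ for $j<k$, and $M_k$ with $\{+,-\}$. In this proof, $m$ denotes the first $k-1$ messages. For $J\subseteq[k-1]$, let $m^J$ arise from $m$ by replacing the coordinates in $J$ with stars.

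For a nonnegative function $W$, put $D(m)=W(m,+)-W(m,-)$. We claim that $W\in K$ if and only if

$$\sum_{J\subseteq[k-1]}(-1)^{|J|}D(m^J)=0\quad\text{for all }m\in[M]^{k-1}.\tag{3}$$

A function that ignores one of the $k$ coordinates contributes zero to this sum, so (3) is necessary. Conversely, the equation holds automatically when $m$ contains a star. Thus (3) expresses $D$ as a sum of functions that each ignore a coordinate. The same is then true of $W(m,\sigma)=W(m,-)+\mathbf 1[\sigma=+]\,D(m)$.

Now require all values of $W$ to vanish except the following:

- $s(m)=W(m,+)$, where $m$ has no star;
- $\tilde x_j(m_{-j})=W(m,-)$, where the only star of $m$ is in coordinate $j$;
- $\tau=W(*,\dots,*,+)$.

Since $k-1$ is odd, (3) becomes

$$s(m)+\sum_j\tilde x_j(m_{-j})=\tau.$$

Its nonnegative solutions are exactly those with $\tilde x=\tau x$ for some $x\in I(k-1,M)$, and with $s(m)$ equal to $\tau$ times the unused capacity of $x$ at $m$. To restrict $x$ to $X$, also require $\tilde x$ to vanish on the lines that are not allowed and $s$ to vanish at the full points.

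Let $Z$ consist of $Z_0$ and the profiles at which we required $W$ to vanish. Let $R^0$ and $R^\ell$ be the profiles corresponding to $\tau$ and $\tilde x_\ell$. Both claims now follow from Lemma 4. ∎

The rules in $S_n$ that avoid $Z$ form a face of $S_n$, and likewise for $E_n$.

**Theorem 3.** *Let $Q\subseteq[0,1]^d$ be a nonempty rational polytope. For all sufficiently large $n$, there are an agent $z$, a house $h$, profiles $R^0,\dots,R^d$, and a face $F$ of $S_n$ such that*

$$Q=\left\{\left(\frac{f(R^1,z,h)}{f(R^0,z,h)},\dots,\frac{f(R^d,z,h)}{f(R^0,z,h)}\right):f\in F,\ f(R^0,z,h)>0\right\}.$$

*The same holds with $E_n$ in place of $S_n$.*

*Proof.* The proof of Theorem 1 gives a face $X$ of some $I(3,M)$ whose projection to $d$ coordinates is $Q$. Apply Proposition 3 with $k=4$ and $t=n-20$, and let $F$ be the face of rules that avoid $Z$. ∎

**Theorem 4.** *For $X_n\in\{E_n,S_n\}$,*

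$$\left(\tfrac1{16}-o(1)\right)n^2\log n\ \le\ \log\log\operatorname{den}(X_n)\ \le\ (1+o(1))\,n^2\log n.$$

*Proof.* The upper bound is Proposition 1. For large $n$, put $k=2\lfloor n/16\rfloor$, $t=n-4k-4$, and $M=\lfloor t!/k\rfloor-1$. Lemma 2 gives an extreme point $x$ of $I(k-1,M)$ with a coordinate $x_\ell=2^{1-q}$, where

$$\log q=(k-4)\log\lfloor(M-13)/2\rfloor=\left(\tfrac1{16}+o(1)\right)n^2\log n.$$

Apply Proposition 3 to the face $\{x\}$. The face of $X_n$ that avoids $Z$ contains a rule with $f(R^0,z,h)>0$, so it has an extreme point with this property. By (2), this extreme point satisfies $0<f(R^\ell,z,h)\le2^{1-q}$. Its denominator is therefore at least $2^{q-1}$. ∎

**Remark 1.** Proposition 3(1) uses only localizedness. Hence Theorem 3 and the lower bound in Theorem 4 hold for every rational polytope of localized rules that contains $S_n$. This includes the nonnegative solutions of the linear system of Brandt et al. (2023), which relaxes both efficiency and strategyproofness.

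## 6 Further results

We draw two conclusions about lotteries over deterministic strategyproof rules. In both, the deterministic rules need not be efficient.

### 6.1 Decomposing symmetric rules

Arguments by symmetrization do not need the full DEP property. It would suffice that the symmetric rules are lotteries over deterministic strategyproof rules. This weaker property fails as well.

**Corollary 1.** *For every $n\ge25$, some rule in $S_n$ is not a lottery over deterministic strategyproof rules.*

*Proof.* Lemma 1, applied to the system $o=1$, $v+v=o$, gives a face of $I(3,6)$ on which some coordinate $x_\ell$ equals $1/2$. Apply Proposition 3 with $k=4$ and $t=n-20\ge5$, and take $f$ as in its second part.

If $f$ were a lottery over deterministic strategyproof rules, each rule $f'$ with positive weight would avoid $Z$. It would therefore satisfy $f'(R^\ell,z,h)=\frac12f'(R^0,z,h)$. For a deterministic rule, this forces $f'(R^0,z,h)=0$, contradicting $f(R^0,z,h)>0$. ∎

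### 6.2 Approximate decompositions

Large denominators alone leave open whether every rule is close to a lottery over deterministic strategyproof rules. For $P_n$, we can rule this out.

**Theorem 5.** *For every $\eta>0$ and all sufficiently large $n$, there is $f\in P_n$ such that every lottery over deterministic strategyproof rules differs from $f$ by at least $1/2-\eta$ in some entry.*

*Proof.* Fix $k\ge\max\{10,10/\eta\}$. A *packing* is a set of pairwise disjoint lines. We first show that, for large $M$, there is a nonempty set $\Lambda$ of lines of $[M]^k$ such that no point lies on three of them and every packing in $\Lambda$ has at most $\eta|\Lambda|$ lines. We use the counting method of Kleitman and Winston (1982).

Let $V=kM^{k-1}$ be the number of lines, and put $s=V/M$. Consider a set $A$ of at least $2V/k$ lines. The average number $\rho$ of its lines through a point is at least $2$. By convexity, $A$ contains at least $M^k\rho(\rho-1)\ge M|A|$ ordered pairs of distinct intersecting lines. So some line of $A$ meets at least $M$ others in $A$.

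Given a packing $\Pi$, start with the set $A$ of all lines. While $|A|\ge2V/k$, take the first line of $A$, in a fixed order, that meets at least $M$ others in $A$. Delete it from $A$. If it belongs to $\Pi$, record it and also delete all lines that meet it.

The set $G$ of recorded lines has size at most $s$. It determines the whole run, and hence the final set $A(G)$. This set is disjoint from $G$, has fewer than $2V/k$ elements, and satisfies $G\subseteq\Pi\subseteq G\cup A(G)$.

Form $\Lambda_0$ by including each line independently with probability $p=k^2/M$. For fixed $G$, the size of $A(G)\cap\Lambda_0$ has mean at most $2ks$. By the Chernoff bound, the probability that some $G\subseteq\Lambda_0$ has $|A(G)\cap\Lambda_0|\ge4ks$ is at most

$$e^{-2ks/3}\sum_{i\le s}\binom Vip^i\ \le\ e^{-2ks/3}\sum_{i\le s}\frac{(k^2s)^i}{i!}\ \le\ \big(k^2e^{1-2k/3}\big)^s.$$

This tends to $0$ as $M\to\infty$. So with high probability, every packing in $\Lambda_0$ has at most $5ks$ lines, while $|\Lambda_0|=(1+o(1))k^2s$. The expected number of points on at least three lines of $\Lambda_0$ is at most $M^k(kp)^3=o(s)$. Deleting all lines through such points leaves, with high probability, a set $\Lambda$ of at least $k^2s/2$ lines. It has the required properties because $10/k\le\eta$.

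Now let $n-1\ge k$ and $(n-2)!\ge M$. In the construction of Proposition 2, choose for each agent $j\in[k]$ a set of $M$ messages that rank $h_0$ last. Fix content rankings for the agents $j>k$, and fix a ranking with $h_0$ last for agent $0$. This gives a profile $R(m)$ for each $m\in[M]^k$. Let $x$ be $1/2$ on $\Lambda$ and $0$ elsewhere, and take $f=f_x$.

For every strategyproof rule $f'$, the entry $f'(R(m),j,h_0)$ depends only on the line through $m$ in direction $j$. If $f'$ is deterministic, the lines with entry $1$ form a packing, because only one agent receives $h_0$. Under any lottery over such rules, the average entry over $\Lambda$ is therefore at most $\eta$. Under $f$, all these entries are $1/2$. ∎

## 7 Conclusion

The table summarizes what is now known about the extreme points.

| Rules | Earlier results | This paper, for large $n$ | $\log\log\operatorname{den}$ |
|---|---|---|---|
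| $P_n$ | DEP fails for $n\ge3$ (Brandt et al., 2023) | every rational polytope is a face | $(1+o(1))n^2\log n$ |
| $E_n$, $S_n$ | more than one rule exactly when $n\ge5$ (Basteck and Ehlers, 2025; Ben Zaquen and Holzman, 2026) | every rational polytope in the unit cube is a set of ratios on a face | $\Theta(n^2\log n)$ |

All probabilities of RSD are multiples of $1/n!$. By contrast, any family of rules whose mixtures are exactly the rules satisfying the three axioms must contain rules with doubly exponential denominators.

Three questions remain open for $E_n$ and $S_n$. We do not know whether every rational polytope is a face, rather than a set of ratios on a face. We have not closed the gap between the constants $1/16$ and $1$ in Theorem 4. Finally, we do not know whether Theorem 5 remains true when $f$ has to treat equals equally.

## References

N. Alon, F. Fischer, A. Procaccia, and M. Tennenholtz. Sum of us: Strategyproof selection from the selectors. In *Proceedings of TARK*, 2011.

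C. Basteck and L. Ehlers. On (constrained) efficiency of strategy-proof random assignment. *Econometrica*, 93(2):569–595, 2025.

M. Ben Zaquen and R. Holzman. The domain of RSD characterization by efficiency, symmetry, and strategy-proofness. arXiv:2602.01224, 2026.

A. Bogomolnaia and H. Moulin. A new solution to the random assignment problem. *Journal of Economic Theory*, 100(2):295–328, 2001.

F. Brandt, M. Greger, and R. Romen. Towards a characterization of random serial dictatorship. arXiv:2303.11976, 2023.

G. Csáji and B. Pejó. Improving random serial dictatorship through correlated lotteries. arXiv:2612.20677, 2026.

J. A. De Loera and S. Onn. All linear and integer programs are slim 3-way transportation programs. *SIAM Journal on Optimization*, 17(3):806–821, 2006.

A. Erdil. Strategy-proof stochastic assignment. *Journal of Economic Theory*, 151:146–162, 2014.

A. Gibbard. Manipulation of schemes that mix voting with chance. *Econometrica*, 45(3):665–681, 1977.

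R. Holzman and H. Moulin. Impartial nominations for a prize. *Econometrica*, 81(1):173–196, 2013.

D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 41(2):167–172, 1982.

A. Niemeyer and J. Preusser. Optimal allocation with peer information. Working paper, 2024.

M. Pycia and M. U. Ünver. Decomposing random mechanisms. *Journal of Mathematical Economics*, 61:21–33, 2015.

A. E. Roth. Incentive compatibility in a market with indivisible goods. *Economics Letters*, 9(2):127–132, 1982.

L. Shapley and H. Scarf. On cores and indivisibility. *Journal of Mathematical Economics*, 1(1):23–37, 1974.
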